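# The Number of Limits Needed to Split Infimal Convolutions of Linearly Composed Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the qualification conditions in the splitting method of Becker and Combettes can be weakened when the task is to compute a proximal point. In finite dimension, their range condition can be dropped if their other conditions are kept, and the iterates still converge in the Cesàro sense. In $\ell^2$, once it is dropped, no deterministic method based on proximal and linear evaluations converges on all instances, even weakly and with exact evaluations. This obstruction is the second level of a hierarchy. Consider proper functions built from $d$ nested layers, each consisting of sums and linear compositions, or of closed infimal convolutions and postcompositions. We show that $d$ successive limits suffice to compute their proximal points without qualification conditions. For deterministic methods that tolerate arbitrarily small evaluation errors, $d-1$ limits do not suffice. This lower bound holds for every $d$ with indicator functions of convex cones in dimension at most five.

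**Keywords** Baire class, infimal convolution, lower bound, proximity operator, qualification condition, splitting algorithm

**Mathematics Subject Classifications (2020)** Primary 90C25; Secondary 03E15, 47H05, 65K05.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $z\in\mathcal H$, and let $\varphi$ be a proper convex function on $\mathcal H$. A splitting method for the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\;\;\varphi(x)+\tfrac12\|x-z\|^2 \tag{1.1}$$

uses the constituents of $\varphi$ one at a time. If $\varphi$ is a finite sum of lower semicontinuous convex functions, the Dykstra-like methods of [2, 9] converge as soon as the domains have a common point. For sums, therefore, qualification conditions can be avoided by a suitable choice of algorithm. Becker and Combettes [4] extended splitting to infimal convolutions of linearly composed functions. With a quadratic smooth term, their Problem 4.1 reads as follows.

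**Problem 1.1** Let $r\geq1$ and $f\in\Gamma_0(\mathcal H)$. For $1\leq k\leq r$, take real Hilbert spaces $\mathcal G_k$ and $\mathcal K_k$, functions $g_k\in\Gamma_0(\mathcal G_k)$ and $h_k\in\Gamma_0(\mathcal K_k)$, and bounded linear operators $L_k\colon\mathcal H\to\mathcal G_k$ and $M_k\colon\mathcal H\to\mathcal K_k$. Set

$$\varphi=f+\sum_{k=1}^r(g_k\circ L_k)\,\square\,(h_k\circ M_k). \tag{1.2}$$

Assume that $\varphi$ and the $r$ infimal convolutions are proper, and that (1.1) has a solution $\bar x$, which is then unique. Find $\bar x$.

The convergence result [4, Theorem 4.3] rests on three further assumptions:

$$(\forall k)\quad 0\in\operatorname{sri}\big(\operatorname{dom}(g_k\circ L_k)^*-M_k^*(\operatorname{dom}h_k^*)\big), \tag{1.3}$$

$$(\forall k)\quad 0\in\operatorname{sri}(\operatorname{ran}M_k-\operatorname{dom}h_k), \tag{1.4}$$

$$z\in\operatorname{ran}\Big(\partial f+\sum_{k=1}^r(L_k^*\circ\partial g_k\circ L_k)\,\square\,(M_k^*\circ\partial h_k\circ M_k)+\operatorname{Id}\Big). \tag{1.5}$$

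Other algorithms for models of this type appear in [6, 16], and the range condition (1.5) recurs in [6, Theorem 3.1]. We ask whether any algorithm can do without it. The answer is negative, and the failure can be measured by the number of successive limits that a method must take. We determine this number for arbitrary nestings of the closed forms of the four operations studied in [4].

**Definition 1.2** *Formulas* and their *depth* are defined recursively.

1. A function in $\Gamma_0$ of a real Hilbert space is a formula of depth $0$, called an *atom*.
2. The conjugate of a formula is a formula of the same depth.
3. If $\varphi_1,\dots,\varphi_m$ are formulas of maximal depth $d$, the operators $L_1,\dots,L_m$ are bounded and linear, and $\sum_i\varphi_i\circ L_i$ is proper, then this sum is a formula of depth $d+1$.

The formula $(\sum_i\varphi_i^*\circ L_i^*)^*$ is the lower semicontinuous hull of $(L_1\triangleright\varphi_1)\,\square\cdots\square\,(L_m\triangleright\varphi_m)$. Closed infimal convolutions and postcompositions thus also cost one layer.

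The table lists the number of limits that deterministic methods need. Methods may choose the accuracy of each evaluation, as in Definition 2.1. The lower bound in the second row holds even with exact evaluations.

| Class of problems | Limits | Result |
|---|---|---|
| Problem 1.1 with (1.3), $\dim\mathcal H<+\infty$ | 1 | Theorem 4.1 |
| Problem 1.1 with (1.3) and (1.4), $\mathcal H=\ell^2$ | 2 | Theorems 4.2, 4.3 |
| Problem 1.1, already for $\mathcal H=\mathbb R^2$ | 2 | Theorem 4.3 |
| (1.2) with closed infimal convolutions, already for $\mathcal H=\mathbb R^3$ | 3 | Theorem 4.3 |
| Formulas of depth $d$, already in dimension at most 5 | $d$ | Theorem 3.4 |

Counting limits is the idea behind the solvability complexity index [5, 10]. Its relation to the Borel hierarchy is known and has been used for other problems; see [7, 8]. In convex optimization, the closest impossibility results we know are those of [1], which rule out computing minimizers of linear programs and related problems to a guaranteed accuracy. Here the solution is unique, and even convergence without any error guarantee fails. On the positive side, Theorem 4.1 follows the principle of [14] that a zero duality gap can replace the existence of a saddle point.

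Section 2 describes the computational model and collects three lemmas. The hierarchy is established in Section 3, and Problem 1.1 is treated in Section 4.

## 2 Notation and preliminary results

### 2.1 Notation and definitions

We follow [3]. The class of proper lower semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$. For $\varphi\in\Gamma_0(\mathcal H)$, the solution to (1.1) is $\operatorname{prox}_\varphi z$, and Moreau's decomposition states that

$$\operatorname{prox}_{\gamma\varphi^*}x=x-\gamma\operatorname{prox}_{\varphi/\gamma}(x/\gamma)\qquad(\gamma>0). \tag{2.1}$$

We write $(g\,\square\,h)(x)=\inf_y(g(x-y)+h(y))$ and $(L\triangleright g)(y)=\inf_{Lx=y}g(x)$. For operators, $A\,\square\,B=(A^{-1}+B^{-1})^{-1}$. For a convex set $C$, the relation $0\in\operatorname{sri}C$ means that $0\in C$ and that $C$ generates a cone which is a closed subspace. The indicator function, distance function and projector of $C$ are $\iota_C$, $d_C$ and $P_C$. Canonical basis vectors are denoted by $e_j$.

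All cones are convex and contain $0$. The polar cone of $K$ is $K^\ominus$, and

$$\iota_K^*=\iota_{K^\ominus},\qquad K^{\ominus\ominus}=\overline K,\qquad (LK)^\ominus=(L^*)^{-1}(K^\ominus). \tag{2.2}$$

A formula is *conic* if its atoms are indicator functions of closed cones. We identify such a formula with the cone it describes. Its operations are polarity and intersection of linear preimages.

### 2.2 Towers of procedures

In a *class of instances*, the spaces, the point $z$, the shape of the expression for $\varphi$, and a bound on the norms of the linear operators are fixed. The atoms and the linear operators may vary. In Problem 1.1, the atoms are $f$, $g_k$ and $h_k$.

A *query* consists of a tolerance $\delta>0$ and a request for one vector $\operatorname{prox}_{\gamma\psi}u$, $Lu$ or $L^*u$. Here $\psi$ is an atom, $L$ is one of the linear operators, and $\gamma>0$ and $u$ are arbitrary. An *oracle* for an instance assigns to each query a vector within $\delta$ of the requested one.

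**Definition 2.1** A *procedure* is a deterministic rule which makes successive queries, each chosen from the previous answers, and then returns a point of $\mathcal H$. It must stop after finitely many queries for every instance in the class and every oracle. A *tower of height $d$* is a family of procedures $(\Gamma_{n_1,\dots,n_d})$ indexed by positive integers. It *solves* the class if, for every instance and every oracle,

$$\lim_{n_d\to+\infty}\cdots\lim_{n_1\to+\infty}\Gamma_{n_1,\dots,n_d}=\bar x,$$

where $\bar x$ solves (1.1). A tower of height $0$ is a single procedure.

No continuity, computability or memory restriction is imposed. A strongly convergent deterministic iteration that tolerates summable errors gives a tower of height $1$.

A *circuit* is a fixed finite sequence of linear combinations and exact evaluations of the above kinds, starting from $z$. Each of its steps is Lipschitzian with a known constant, so a procedure can compute its output to within $1/n_1$. For upper bounds it therefore suffices to construct circuits with the correct iterated limit.

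### 2.3 Borel sets and Baire classes

Let $\Omega\subset[0,1]$ be the Cantor set. Each $\omega\in\Omega$ is uniquely written as $\sum_{j\geq1}2\omega_j3^{-j}$, with digits $\omega_j\in\{0,1\}$. Let $\Sigma_0^0=\Pi_0^0$ be the class of clopen subsets of $\Omega$. For $d\geq1$, the class $\Sigma_d^0$ consists of the countable unions of sets in $\Pi_{d-1}^0$, and $\Pi_d^0$ of their complements. All these classes are stable under finite unions and intersections, and $\Sigma_1^0$ is the class of open sets.

Real functions of Baire class $0$ are the continuous ones. Those of class $d$ are the pointwise limits of sequences of functions of class $d-1$. We use two classical facts [11, Sections 22 and 24], valid for $d\geq1$.

* There exists a set in $\Sigma_d^0\smallsetminus\Pi_d^0$.
* A real function on $\Omega$ is of class $d-1$ if and only if the preimage of every open set is in $\Sigma_d^0$.

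The function equal to $1$ on $S$ and to $0$ elsewhere is denoted by $1_S$.

**Lemma 2.2** *Let $d\geq1$. Consider a class of finite-dimensional instances indexed by $\omega\in\Omega$, with solutions $\bar x(\omega)$, in which the vector requested by each query is continuous in $\omega$. Suppose that $\chi(\bar x(\omega))=1_S(\omega)$ for a continuous function $\chi\colon\mathcal H\to\mathbb R$ and a set $S\notin\Pi_d^0$. Then no tower of height $d-1$ solves the class.*

*Proof.* Fix a query with tolerance $\delta$. By uniform continuity, $\Omega$ has a finite clopen partition on whose pieces the requested vector varies by at most $\delta$. On each piece, answer with one of the values taken there. Doing so for all queries defines an oracle for each $\omega$.

A procedure makes finitely many queries at $\omega$, so its run is the same on a neighborhood of $\omega$. Its output is thus continuous in $\omega$. If a tower of height $d-1$ solved the class, $1_S$ would be of class $d-1$, and hence $\Omega\smallsetminus S\in\Sigma_d^0$. This is a contradiction. ∎

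The next lemma is a form of the familiar description of Borel classes by iterated jump operators; compare [7].

**Lemma 2.3** *Let $d\geq1$ and $S\in\Sigma_d^0$. There are lower semicontinuous functions $c_1,\dots,c_d\colon[0,1]\to[0,1]$ such that $c_d\circ\cdots\circ c_1=1_S$ on $\Omega$.*

*Proof.* We prove that $\sum_{j\geq1}2\cdot3^{-j}1_{S_j}$ has such a factorization for every sequence $(S_j)$ in $\Sigma_d^0$. The lemma is the case $S_j\equiv S$.

If $d=1$, this function is lower semicontinuous on $\Omega$, and it remains so when extended by $1$ to $[0,1]$. If $d\geq2$, write $S_j=\bigcup_i(\Omega\smallsetminus T_{n(i,j)})$, where $(T_n)$ is a sequence in $\Sigma_{d-1}^0$. By induction, $b=\sum_n2\cdot3^{-n}1_{T_n}\colon\Omega\to\Omega$ has a factorization with $d-1$ factors. The set $O_j=\{\omega\in\Omega\mid(\exists i)\ \omega_{n(i,j)}=0\}$ is open and $S_j=b^{-1}(O_j)$. The case $d=1$, applied to $(O_j)$, provides $c_d$. ∎

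### 2.4 Formulas of depth one

One layer can be handled by classical Moreau smoothing. We need approximations that are nonexpansive in $z$.

**Lemma 2.4** *Let $\psi\in\Gamma_0(\mathcal G)$, let $\kappa>0$, and let $L\colon\mathcal H\to\mathcal G$ be linear, with $\|L\|\leq\kappa$ and $\psi\circ L$ proper. For $n\geq1$, put $\lambda_n=\kappa^2/n$ and $R_nz=x^{n^2}$, where $x^0=z$ and*

$$x^{j+1}=\frac{z}{n+1}+\frac{n}{n+1}\Big(x^j-\kappa^{-2}L^*\big(Lx^j-\operatorname{prox}_{\lambda_n\psi}(Lx^j)\big)\Big). \tag{2.3}$$

*Then $R_nz_n\to\operatorname{prox}_{\psi\circ L}z$ whenever $z_n\to z$.*

*Proof.* Since $\operatorname{Id}-\operatorname{prox}_{\lambda_n\psi}$ is firmly nonexpansive, the expression in large parentheses is nonexpansive in $x^j$. By induction on $j$, $R_n$ is nonexpansive. We may therefore take $z_n\equiv z$.

Let $\psi_n$ be the Moreau envelope of $\psi$ with parameter $\lambda_n$, and set $F_n=\psi_n\circ L+\|\cdot-z\|^2/2$. Iteration (2.3) is a contraction with ratio $n/(n+1)$, and its fixed point is the minimizer $u_n$ of $F_n$. Hence $\|R_nz-u_n\|\leq2^{-n}\|z-u_n\|$.

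The functions $F_n$ increase pointwise to $F=\psi\circ L+\|\cdot-z\|^2/2$. Their minimal values $m_n$ thus increase to some $m\leq\min F$. For $n\leq n'$, strong convexity yields

$$\tfrac12\|u_{n'}-u_n\|^2\leq F_n(u_{n'})-m_n\leq m_{n'}-m_n.$$

So $(u_n)$ converges to some $u$, and $F_n(u)\leq m$ for every $n$. It follows that $u$ minimizes $F$. ∎

## 3 Main result

We begin with the upper bound.

**Proposition 3.1** *For a class of formulas $\varphi$ of depth $d$, there are circuits indexed by $(n_1,\dots,n_d)$ whose iterated limit is $\operatorname{prox}_\varphi z$.*

*Proof.* The case $d=0$ follows from (2.1). Let $d\geq1$ and regard the maximal subformulas of depth $1$ as atoms. The depth drops to $d-1$, and induction provides circuits indexed by $(n_2,\dots,n_d)$.

By (2.1), each evaluation of a new atom reduces to an evaluation of $\operatorname{prox}_{\gamma\sum_i\psi_i\circ L_i}$, where each $\psi_i$ is an original atom or its conjugate. Replace it by the operator $R_{n_1}$ of Lemma 2.4, with $L=(L_i)_i$ and $\psi\colon(s_i)_i\mapsto\gamma\sum_i\psi_i(s_i)$. For fixed $(n_2,\dots,n_d)$, finitely many steps are replaced. Applying Lemma 2.4 to them in order shows that the new output tends to the old one as $n_1\to+\infty$. ∎

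We give two constructions for the lower bound. The first uses a single atom and one extra dimension per layer.

Let $\mathcal C_n$ be the set of closed cones in $\mathbb R^n$, with the metrizable topology of pointwise convergence of distance functions. This convergence implies pointwise convergence of the projectors $P_K=\operatorname{Id}-\nabla(d_K^2/2)$, because gradients converge when differentiable convex functions converge pointwise to a differentiable one [13, Theorem 25.7]. Polarity is continuous since $d_{K^\ominus}^2=\|\cdot\|^2-d_K^2$. A decreasing sequence converges to its intersection. Set

$$J_n\colon\mathbb R^n\to\mathbb R^{n+1}\colon x\mapsto(x,0),\qquad \Phi(K)=\big(J_n^{-1}(K)\big)^\ominus\quad(K\in\mathcal C_{n+1}).$$

For $K\in\mathcal C_{d+1}$, the cone $\Phi^d(K)\subset\mathbb R$ is a conic formula of depth $d$.

**Proposition 3.2** *Let $d\geq1$ and $S\in\Sigma_d^0$. There is a continuous map $\Omega\to\mathcal C_{d+1}\colon\omega\mapsto K_\omega$ such that $\Phi^d(K_\omega)=\mathbb R$ if $\omega\in S$, and $\Phi^d(K_\omega)=\{0\}$ otherwise.*

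*Proof.* For a sequence $(C_j)_{j\geq1}$ in $\mathcal C_n$, let $\Lambda((C_j))\in\mathcal C_{n+1}$ be the epigraph of the sublinear function $\sum_j2^{-j}d_{C_j}$. The map $\Lambda$ preserves inclusions, and

$$J_n^{-1}\big(\Lambda((C_j))\big)=\bigcap_jC_j. \tag{3.1}$$

It is also continuous for the product topology. Indeed, convergence of each $C_j$ implies pointwise convergence of the corresponding $1$-Lipschitzian sublinear functions, and hence uniform convergence on the unit sphere. If two such functions differ by at most $\eta\|\cdot\|$, the distance functions of their epigraphs also differ by at most $\eta\|\cdot\|$. To see this, project a point $w$ onto one epigraph and raise the last coordinate by $\eta\|w\|$.

We now define classes of maps from $\Omega$ to the spaces $\mathcal C_n$. Let $\mathsf A_0=\mathsf D_0$ be the continuous maps. Let $\mathsf A_k$ consist of the pointwise limits of increasing sequences in $\mathsf D_{k-1}$, and $\mathsf D_k$ of the pointwise limits of decreasing sequences in $\mathsf A_{k-1}$. Induction on $k$ gives three properties.

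(a) Polarity exchanges $\mathsf A_k$ and $\mathsf D_k$, because it is continuous and reverses inclusions.

(b) If all $F_j$ are in $\mathsf A_k$, so is $\Lambda((F_j))$, and likewise for $\mathsf D_k$. Indeed, if $F_{j,i}\to F_j$ monotonically in $i$, in the same direction for all $j$, then $\Lambda((F_{j,i})_j)\to\Lambda((F_j))$ in that direction.

(c) The map $F_T$ equal to $\mathbb R$ on $T$ and to $\{0\}$ elsewhere is in $\mathsf A_k$ if $T\in\Sigma_k^0$, and in $\mathsf D_k$ if $T\in\Pi_k^0$. This holds because the unions and intersections defining these sets can be taken monotone.

Let $k\geq1$ and let $F\in\mathsf A_k$ take values in $\mathcal C_n$. By (a), $F^\ominus=\bigcap_jF_j$ with $F_j\in\mathsf A_{k-1}$. By (b), the map $G=\Lambda((F_j))$, with values in $\mathcal C_{n+1}$, is in $\mathsf A_{k-1}$. By (3.1), $\Phi\circ G=F$. Starting from $F_S\in\mathsf A_d$ and repeating this step $d$ times gives the required continuous map. ∎

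The second construction reuses the same five coordinates at every layer. It stores a number $\tau\in[0,1]$ in the planar wedges

$$U(\tau)=\{(t,s)\mid t\geq0,\ s\geq\tau t\},\qquad V(\tau)=\{(t,s)\mid t\geq0,\ s\leq\tau t\}.$$

Polarity turns the lower bound on $s$ into an upper bound:

$$V(\tau)=\{(t,s)\mid(s,-t)\in U(\tau)^\ominus\}. \tag{3.2}$$

Together, such bounds select a face of a fixed cone, from which the next number is read. This exploits the classical fact that a closed convex function can be very irregular along a strictly convex part of the boundary of its domain.

**Proposition 3.3** *Let $d\geq1$ and let $c_1,\dots,c_d\colon[0,1]\to[0,1]$ be lower semicontinuous. There is a conic formula $A_\theta\subset\mathbb R^5$, with parameter $\theta\in[0,1]$, which has the following properties.*

*(i) Its depth is at most $d$, and all its spaces have dimension at most five.*

*(ii) Its shape, linear operators and atoms are independent of $\theta$, except for copies of the atoms $U(\theta)$ and $U(\theta^2)$.*

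*(iii) The point $\bar x=P_{A_\theta}e_1$ satisfies $\bar x_1\geq1/5$ and $\bar x_5/\bar x_1=(c_d\circ\cdots\circ c_1)(\theta)$.*

*Proof.* Set $c_0=\operatorname{Id}$, $\theta_{-1}=\theta$, and $\theta_k=c_k(\theta_{k-1})$ for $0\leq k\leq d$. All formulas in this proof satisfy (ii) and the dimension bound in (i).

Call a function $\tau$ of $\theta$ *$k$-representable* if $U(\tau)=\Pi A$ for a fixed linear map $\Pi$ and a conic formula $A$ of depth at most $k$. In that case $U(\tau)^\ominus=(\Pi^*)^{-1}(A^\ominus)$. By (2.2) and (3.2),

$$\begin{cases}V(\tau)\text{ is a linear preimage of a formula of depth at most }k,\\ U(\tau)\text{ is a formula of depth at most }k+1.\end{cases} \tag{3.3}$$

We show by induction that $\theta_k$ and $\theta_k^2$ are $k$-representable. For $k=0$, use the two atoms in (ii). Let $1\leq k\leq d$ and $p\in\{1,2\}$. By lower semicontinuity, the set

$$Z=\big\{(1,u,u^2,v,s)\ \big|\ u,v,s\in[0,1],\ c_{k-1}(u)\leq v,\ c_k(v)^p\leq s\big\}\cup\{e_5\}$$

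is compact. It lies in the half-space $x_1+x_5\geq1$, so the convex cone $K$ that it generates is closed. This cone does not depend on $\theta$, and we take it as an atom. Put $a=\theta_{k-2}$, $b=\theta_{k-1}$, and

$$A=\big\{x\in K\ \big|\ (x_1,x_2)\in U(a),\ (x_1,x_3)\in V(a^2),\ (x_1,x_4)\in V(b)\big\}. \tag{3.4}$$

Each of the three constraints defines a linear preimage of a formula of depth at most $k-1$. For $k=1$, this follows from (3.2), since $a=b=\theta$. For $k\geq2$, it follows from (3.3), since $a$ and $a^2$ are $(k-2)$-representable and $b$ is $(k-1)$-representable. Thus $A$ has depth at most $k$.

Let $x\in A$ and write it as a finite sum

$$x=\sum_it_i(1,u_i,u_i^2,v_i,s_i)+\sigma e_5$$

of multiples of points of $Z$, with $t_i>0$ and $\sigma\geq0$. The first two constraints in (3.4) give

$$\sum_it_i(u_i-a)^2=x_3-2ax_2+a^2x_1\leq a^2x_1-2a^2x_1+a^2x_1=0.$$

Hence $u_i=a$ and $v_i\geq c_{k-1}(a)=b$ for every $i$. The third constraint, $x_4\leq bx_1$, now forces $v_i=b$. In turn, $s_i\geq c_k(b)^p=\theta_k^p$. Conversely, $e_5$ and $(1,a,a^2,b,\theta_k^p)$ belong to $A$. Therefore

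$$A=\big\{(t,ta,ta^2,tb,s)\ \big|\ t\geq0,\ s\geq\theta_k^p\,t\big\}. \tag{3.5}$$

The image of $A$ under $x\mapsto(x_1,x_5)$ is $U(\theta_k^p)$, which completes the induction.

Finally, let $A_\theta$ be the formula (3.4) for $k=d$ and $p=1$. By (3.5), its point nearest to $e_1$ has $s=\theta_dt$ and $t=(1+a^2+a^4+b^2+\theta_d^2)^{-1}\geq1/5$. This proves (iii). ∎

**Theorem 3.4** *Let $d\geq1$.*

*(i) Every class of formulas of depth at most $d$, in arbitrary real Hilbert spaces, is solved by a tower of height $d$.*

*(ii) There is a class of conic formulas of depth at most $d$, with fixed linear operators and spaces of dimension at most $\min\{d+1,5\}$, which no tower of height $d-1$ solves.*

*Proof.* (i): Apply Proposition 3.1, adding dummy indices if necessary.

(ii): Fix $S\in\Sigma_d^0\smallsetminus\Pi_d^0$. If $d\leq4$, take the formulas $\Phi^d(K_\omega)$ of Proposition 3.2 and $z=1$. Then $\bar x(\omega)=1_S(\omega)$.

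If $d\geq5$, take $c_1,\dots,c_d$ from Lemma 2.3, the formulas $(A_\omega)_{\omega\in\Omega}$ of Proposition 3.3, and $z=e_1$. Then $\chi(\bar x(\omega))=1_S(\omega)$, where $\chi(x)=x_5/\max\{x_1,1/5\}$.

In both cases, the projections onto the atoms are continuous in $\omega$, and Lemma 2.2 applies. ∎

**Remark 3.5** Evaluation errors enter the proof of (ii) only to make the outputs continuous in $\omega$. The bound therefore persists for exact evaluations combined by a fixed sequence of continuous operations.

Suppose that exact procedures may also branch on the signs of continuous expressions. There are countably many computation paths. Each is followed on an $F_\sigma$ set of parameters, on which the output is continuous. The outputs are then of Baire class $1$, so at least $d-1$ limits are still needed. We do not claim (ii) for exact evaluations with unrestricted processing, and we do not know whether five is the least possible dimension.

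## 4 Application to the model of Becker and Combettes

In Problem 1.1, write $\boldsymbol x=(x,y_1,\dots,y_r)\in\mathcal H^{r+1}$ and set

$$\boldsymbol f(\boldsymbol x)=f(x)+\tfrac12\|x-z\|^2,\qquad \boldsymbol L\boldsymbol x=\big(L_k(x-y_k),M_ky_k\big)_{k},\qquad \boldsymbol g\big((s_k,t_k)_k\big)=\sum_k\big(g_k(s_k)+h_k(t_k)\big).$$

The optimal value of (1.1) is $\mu=\inf(\boldsymbol f+\boldsymbol g\circ\boldsymbol L)\in\mathbb R$. Strong convexity of (1.1) gives

$$\tfrac12\|x-\bar x\|^2\leq\boldsymbol f(\boldsymbol x)+\boldsymbol g(\boldsymbol L\boldsymbol x)-\mu. \tag{4.1}$$

On pairs $\xi=(\boldsymbol x,\boldsymbol v)$, define

$$\boldsymbol A\xi=(\partial f(x)-z)\times\{0\}^r\times\partial\boldsymbol g^*(\boldsymbol v),\qquad \boldsymbol Q\xi=\big((x,0,\dots,0)+\boldsymbol L^*\boldsymbol v,\,-\boldsymbol L\boldsymbol x\big).$$

Without errors, the algorithm of [4, Theorem 4.3] is Tseng's iteration [15]

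$$\pi_n=(\operatorname{Id}+\gamma_n\boldsymbol A)^{-1}(\xi_n-\gamma_n\boldsymbol Q\xi_n),\qquad \xi_{n+1}=\pi_n-\gamma_n(\boldsymbol Q\pi_n-\boldsymbol Q\xi_n). \tag{4.2}$$

Here $0<\varepsilon\leq\gamma_n\leq(1-\varepsilon)/\beta$, and $\beta\geq1+\|\boldsymbol L\|$ is a Lipschitz constant of $\boldsymbol Q$. We denote by $x_n$ and $p_n$ the first components, in $\mathcal H$, of $\xi_n$ and $\pi_n$.

**Theorem 4.1** *In Problem 1.1, suppose that one of the following holds.*

*(i) $0\in\operatorname{sri}\big(L_k^*(\operatorname{dom}g_k^*)-M_k^*(\operatorname{dom}h_k^*)\big)$ for every $k$.*

*(ii) $\mathcal H$ is finite-dimensional and (1.3) holds.*

*Then, from any starting point, (4.2) satisfies $n^{-1}\sum_{j<n}\|x_j-\bar x\|^2\to0$. In particular, $n^{-1}\sum_{j<n}x_j\to\bar x$.*

*Proof.* (i): We first show that the convex function $\vartheta(\boldsymbol s)=\inf_{\boldsymbol x}(\boldsymbol f(\boldsymbol x)+\boldsymbol g(\boldsymbol L\boldsymbol x+\boldsymbol s))$ is lower semicontinuous at $0$. Suppose that $\boldsymbol s^i=(s_k^i,t_k^i)_k\to0$ and $\boldsymbol f(\boldsymbol x^i)+\boldsymbol g(\boldsymbol L\boldsymbol x^i+\boldsymbol s^i)\leq c$, where $c\in\mathbb R$. The $k$th term of $\boldsymbol g(\boldsymbol L\boldsymbol x^i+\boldsymbol s^i)$ is

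$$G_k^i=\sup_{\substack{v\in\operatorname{dom}g_k^*\\ w\in\operatorname{dom}h_k^*}}\Big(\langle L_kx^i+s_k^i,v\rangle+\langle t_k^i,w\rangle-\langle y_k^i,L_k^*v-M_k^*w\rangle-g_k^*(v)-h_k^*(w)\Big). \tag{4.3}$$

The cone $E_k$ generated by the vectors $L_k^*v-M_k^*w$ is a closed subspace. Projecting $y_k^i$ onto $E_k$ does not change (4.3), so we may assume that $y_k^i\in E_k$.

Choosing $(v,w)$ with $L_k^*v=M_k^*w$ gives $G_k^i\geq-C(1+\|x^i\|)$ for a constant $C$. Since $f$ has a continuous affine minorant, the quadratic term in $\boldsymbol f$ forces $(x^i)$ to be bounded. Each sequence $(G_k^i)_i$ is then bounded above. By (4.3), $\inf_i\langle y_k^i,u\rangle>-\infty$ for every $u\in E_k=-E_k$. The uniform boundedness principle shows that $(\boldsymbol x^i)$ is bounded. Any weak cluster point $\boldsymbol x$ satisfies $\boldsymbol f(\boldsymbol x)+\boldsymbol g(\boldsymbol L\boldsymbol x)\leq c$, so $\vartheta(0)\leq c$, as required.

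It follows that $\vartheta^{**}(0)=\vartheta(0)=\mu$. With $\mathcal L(\boldsymbol x,\boldsymbol v)=\boldsymbol f(\boldsymbol x)+\langle\boldsymbol L\boldsymbol x,\boldsymbol v\rangle-\boldsymbol g^*(\boldsymbol v)$, we have $\inf\mathcal L(\cdot,\boldsymbol v)=-\vartheta^*(\boldsymbol v)$ for $\boldsymbol v\in\operatorname{dom}\boldsymbol g^*$. Given $\delta>0$, we can thus fix $\xi=(\boldsymbol x,\boldsymbol v)$ such that

$$\sup\mathcal L(\boldsymbol x,\cdot)=\boldsymbol f(\boldsymbol x)+\boldsymbol g(\boldsymbol L\boldsymbol x)\leq\mu+\delta,\qquad \inf\mathcal L(\cdot,\boldsymbol v)\geq\mu-\delta.$$

Write $\pi_j=(\boldsymbol p_j,\boldsymbol q_j)$. By (4.2), $a_j=(\xi_j-\xi_{j+1})/\gamma_j\in(\boldsymbol A+\boldsymbol Q)\pi_j$. The two components of $a_j$ are therefore subgradients of $\mathcal L(\cdot,\boldsymbol q_j)$ at $\boldsymbol p_j$ and of $-\mathcal L(\boldsymbol p_j,\cdot)$ at $\boldsymbol q_j$. Hence

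$$\langle a_j,\pi_j-\xi\rangle\geq\mathcal L(\boldsymbol p_j,\boldsymbol v)-\mathcal L(\boldsymbol x,\boldsymbol q_j)+\tfrac12\|p_j-x\|^2\geq\tfrac12\|p_j-x\|^2-2\delta.$$

Since $\|\xi_{j+1}-\pi_j\|\leq(1-\varepsilon)\|\xi_j-\pi_j\|$, we also have

$$\begin{aligned}2\gamma_j\langle a_j,\pi_j-\xi\rangle&=\|\xi_j-\xi\|^2-\|\xi_{j+1}-\xi\|^2-\|\xi_j-\pi_j\|^2+\|\xi_{j+1}-\pi_j\|^2\\&\leq\|\xi_j-\xi\|^2-\|\xi_{j+1}-\xi\|^2-\varepsilon\|x_j-p_j\|^2.\end{aligned}$$

Summing and using $\varepsilon\leq\gamma_j\leq1$, we obtain

$$\varepsilon\sum_{j<n}\big(\|x_j-p_j\|^2+\|p_j-x\|^2\big)\leq\|\xi_0-\xi\|^2+4n\delta.$$

By (4.1), $\|x-\bar x\|^2\leq2\delta$. Thus $\limsup_n n^{-1}\sum_{j<n}\|x_j-\bar x\|^2\leq12\delta/\varepsilon+6\delta$, and $\delta$ is arbitrary.

(ii)⇒(i): Since $g_k\circ L_k$ is proper, its conjugate is the lower semicontinuous hull of $L_k^*\triangleright g_k^*$. Hence $\operatorname{dom}(g_k\circ L_k)^*$ and $L_k^*(\operatorname{dom}g_k^*)$ have the same closure. The convex sets in (1.3) and in (i) then have the same closure and, in finite dimension, the same relative interior. ∎

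In infinite dimension, condition (i) cannot be replaced by (1.3), whatever the algorithm. The proof adapts the basis to the queries, a device used for linear equations by Nemirovsky [12].

**Theorem 4.2** *In Problem 1.1, take $r=1$, $\mathcal H=\mathcal G_1=\ell^2$, $\mathcal K_1=\mathbb R$, $z=e_1$, $f=0$, $g_1=\iota_{\{0\}}$, $h_1=\iota_{\{0\}}$ and $M_1=\langle\cdot,z\rangle$. Let $L_1=L$ range over the operators such that $\|L\|\leq2$ and $\ker L\cap z^\perp=\{0\}$.*

*(i) Every instance satisfies (1.3) and (1.4), and the sets appearing there are the whole spaces.*

*(ii) No sequence of procedures converges weakly to $\bar x$ on all these instances, even if every query is answered exactly.*

*Proof.* (i): The kernel of $L$ is either $\{0\}$ or a line not orthogonal to $z$. The set in (1.3) is therefore $(\ker L)^\perp+\mathbb Rz=\ell^2$, and the set in (1.4) is $\mathbb R$. Moreover, $\varphi=\iota_{\ker L+z^\perp}$. Thus $\bar x=0$ if $L$ is injective, and $\bar x=z$ otherwise.

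(ii): Let $S$ be the set of $\omega\in\Omega$ with finitely many nonzero digits. It is countable and dense, so $S\notin\Pi_2^0$ by Baire's theorem. Given $\omega\in\Omega$, set $w_k=1$ if $\omega_k=1$, and $w_k=2^{-k}$ otherwise. For an orthonormal basis $(u_k)_{k\geq1}$ with $u_1=z$, define

$$Lx=\sum_{k\geq1}\big(w_k\langle x,u_{k+1}\rangle-w_{k+1}\langle x,u_k\rangle\big)u_k. \tag{4.4}$$

Then $\|L\|\leq2$, and $Lx=0$ if and only if $\langle x,u_k\rangle/w_k$ is independent of $k$. So $L$ belongs to the class. It has a nonzero kernel exactly when $(w_k)\in\ell^2$, that is, when $\omega\in S$. Whatever the basis, $\bar x=1_S(\omega)z$. Furthermore, if $x\in\operatorname{span}\{u_1,\dots,u_m\}$, then $Lx$ and $L^*x$ are determined by $u_1,\dots,u_{m+1}$ and $\omega_1,\dots,\omega_{m+1}$.

Suppose that procedures $(\Gamma_n)$ converge weakly to $\bar x$ on all instances. We may assume that each makes at least one query. Fix $\omega$, run $\Gamma_1,\Gamma_2,\dots$ in succession, and build the basis during the run, starting from $u_1=z$.

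At the $j$th query overall, extend the current finite orthonormal family by a fixed rule so that its span contains $e_j$ and, if the query concerns $L$ or $L^*$, its argument. Then append one more orthonormal vector, again by a fixed rule. Answer queries to $L$ and $L^*$ according to (4.4). The answers to all other queries are the same for every instance.

This produces an orthonormal basis, and all the answers are exact for the resulting operator (4.4). Each $\Gamma_n$ therefore stops, with an output $\Gamma_n(\omega)$. Only finitely many digits have been read by then, so $\Gamma_n$ is constant near $\omega$. Since $\langle\Gamma_n(\omega),z\rangle\to1_S(\omega)$, the function $1_S$ is of Baire class $1$. This contradicts $S\notin\Pi_2^0$. ∎

It remains to determine the number of limits needed when no qualification condition is imposed.

**Theorem 4.3**

*(i) Every class of instances of Problem 1.1 is solved by a tower of height $2$.*

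*(ii) There is a class of instances of Problem 1.1, with $\mathcal H=\mathbb R^2$, $r=1$ and $\mathcal G_1=\mathbb R^3$, which no tower of height $1$ solves. In this class, (1.4) holds and the infimal convolution is exact and lower semicontinuous.*

*(iii) Replace each infimal convolution in (1.2) by its lower semicontinuous hull, and assume only that these hulls and the resulting function $\varphi$ are proper. Every class of such instances is solved by a tower of height $3$. Some class with $\mathcal H=\mathbb R^3$, $r=1$ and $\mathcal G_1=\mathbb R^4$ is solved by no tower of height $2$.*

*Proof.* (i): For $n\geq1$ and $y=(y_1,\dots,y_r)$, set $\psi_n(x,y)=f(x)+\boldsymbol g(\boldsymbol L(x,ny))$. This is a formula of depth $1$. By Proposition 3.1, one limit computes $(x^n,y^n)=\operatorname{prox}_{\psi_n}(z,0)$. Comparison with the point $(x,y/n)$ gives, for every $(x,y)$,

$$(\boldsymbol f+\boldsymbol g\circ\boldsymbol L)(x^n,ny^n)\leq(\boldsymbol f+\boldsymbol g\circ\boldsymbol L)(x,y)+\frac{\|y\|^2}{2n^2}.$$

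The left-hand side therefore tends to $\mu$, and (4.1) yields $x^n\to\bar x$.

(ii): Apply Proposition 3.2 with $d=2$ and $S\in\Sigma_2^0\smallsetminus\Pi_2^0$. Take

$$f=0,\quad g_1=\iota_{K_\omega},\quad L_1=J_2,\quad h_1=\iota_{\{0\}},\quad M_1=J_1^*,\quad z=e_1.$$

Since $M_1$ is surjective, (1.4) holds. With $C=J_2^{-1}(K_\omega)$, the infimal convolution is exact and equals the indicator function of $C+\mathbb Re_2=(J_1^*C)\times\mathbb R$. Every cone in $\mathbb R$ is closed, so (2.2) gives $J_1^*C=\Phi^2(K_\omega)$. Thus $\bar x(\omega)=1_S(\omega)e_1$, and Lemma 2.2 applies.

(iii): The function $\varphi=f+\sum_k\big((g_k\circ L_k)^*+(h_k\circ M_k)^*\big)^*$ is a formula of depth $3$, so the upper bound follows from Theorem 3.4(i).

For the lower bound, apply Proposition 3.2 with $d=3$ and $S\in\Sigma_3^0\smallsetminus\Pi_3^0$. Take

$$f=\iota_{\mathbb Re_1},\quad g_1=\iota_{K_\omega},\quad L_1=J_3,\quad h_1=\iota_{\{0\}},\quad M_1=J_2^*,\quad z=e_1.$$

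With $C=J_3^{-1}(K_\omega)$, the closed infimal convolution is the indicator function of $\overline{J_2^*C}\times\mathbb R=\Phi^2(K_\omega)\times\mathbb R$. Hence $\varphi$ is the indicator function of $\Phi^3(K_\omega)^\ominus\times\{(0,0)\}$, and $\bar x(\omega)=(1-1_S(\omega))e_1$. Lemma 2.2, with $\chi(x)=1-x_1$, completes the proof. ∎
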